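\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pf}{\noindent\textbf{Proof.}\quad}
\newcommand{\fin}{\quad$\Box$\medskip}

\begin{document}

\title{Martingale Solutions without Stochastic Parabolicity for a Class of
Coercive SPDE Systems with Nonlinear Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems of stochastic heat equations on the torus, driven by one
Brownian motion, whose drift and noise depend nonlinearly on the gradient.
The usual theory of such stochastic partial differential equations (SPDEs in
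short) needs stochastic parabolicity: the noise coefficient must have
Lipschitz constant at most one in the gradient. We prove that martingale
solutions exist for all square integrable initial data without any Lipschitz
or monotonicity condition. The coefficients are continuous and of linear
growth. The $i$-th noise coefficient involves only the first $i$ gradients.
In the $i$-th gradient it grows at a rate less than one, and it is not affine
with slope exactly one on any segment. The drift may couple all components
and all gradients. Under the same assumptions, uniqueness in law can hold
only if the parabolicity inequality holds along the solution. As an
application we obtain weak solutions of the associated Markovian
forward-backward doubly stochastic differential equations (FBDSDEs in short).
\end{abstract}

\section{Introduction}

Equations whose noise depends on the gradient of the unknown arise in
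filtering and in control under partial observation. Pardoux [19] and Krylov
and Rozovskii [13] created a variational theory which covers the equation
\begin{equation}
\dd u=\Big[\tfrac12\Delta u+f(t,x,u,\nabla u)\Big]\dd t
+g(t,x,u,\nabla u)\,\dd B_t . \tag{1.1}
\end{equation}
It puts two conditions on the dependence of $g$ on the gradient. The first is
coercivity,
\begin{equation}
|g(t,x,u,p)|\le c(1+|u|)+\alpha|p|,\qquad \alpha<1, \tag{1.2}
\end{equation}
which gives the energy estimate. The second is monotonicity, or stochastic
parabolicity,
\begin{equation}
|g(t,x,u,p)-g(t,x,u,q)|\le |p-q|, \tag{1.3}
\end{equation}
which allows one to pass to the limit in $g(\nabla u)$. The theory has been
widened by compactness methods (Flandoli and Gatarek [5]), by local
monotonicity (Liu and R\"ockner [14], R\"ockner, Shang and Zhang [21]) and by
critical estimates (Agresti and Veraar [1]). See also Dareiotis and Gess [3]
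for degenerate diffusions with gradient noise. As far as we know, the
existence theorems for (1.1) with general data all retain a form of (1.3).

Pardoux and Peng [20] represented the solution of (1.1), with time reversed,
by the backward doubly stochastic equation
\begin{equation}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)\dd s+\int_t^Tg(s,Y_s,Z_s)\hat{\dd}B_s
-\int_t^TZ_s\dd W_s . \tag{1.4}
\end{equation}
They took $g$ to be a strict contraction in $z$. Hu, Wen and Xiong [9] and
Gao, Hu and Wen [6] allow much more general $f$, but keep this condition.
Zhang and Shi [23] used (1.4) to treat the optimal control of (1.1) over a
control domain which need not be convex. Their assumption (A2), which makes
the state equation solvable, is again the strict form of (1.3).

For linear $g$, (1.2) implies (1.3). For nonlinear $g$ the two are far apart.
The equation
\begin{equation}
\dd u=\Big[\tfrac12u_{xx}+f(u,u_x)\Big]\dd t+\kappa\sin(u_x)\,\dd B_t
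\tag{1.5}
\end{equation}
is coercive for every $\kappa$. But if $|\kappa|>1$, its linearization at
$u_x=0$ amplifies high frequencies in mean square, like the backward heat
equation. In a control system the same thing can happen as soon as a bounded
feedback of the gradient enters the noise. It is natural to ask whether such
an equation has a solution at all.

We consider the controlled system
\begin{equation}
\dd u^i=\Big[\tfrac12\Delta u^i+f^i(t,x,v,u,\nabla u)\Big]\dd t
+g^i(t,x,v,u,\nabla u^1,\dots,\nabla u^i)\,\dd B_t , \tag{1.6}
\end{equation}
$i=1,\dots,k$, on the $d$-dimensional torus, with a real Brownian motion $B$.
Theorem 14 says that (1.6) has a martingale solution for every square
integrable control and initial value. The coefficients need only be
continuous, of linear growth and coercive, with no $g^i$ affine of slope
exactly one on a segment in the variable $\nabla u^i$. Strict contractions
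satisfy this last condition, and so do all coercive real analytic functions.
Theorem 15 shows the role that remains for (1.3): uniqueness in law forces it
to hold with $p=\nabla u$.

The main difficulty is that the energy estimate gives no strong compactness
of the gradients, while both $f$ and $g$ are nonlinear in them. We follow the
control point of view of [23] and regard the value $G$ of the noise
coefficient as a control. The pair $(\nabla u,G)$ must then be steered into a
nonconvex set, the graph of $g$. We do this by spike variations on thin
layers that move with the Brownian motion. They rest on the identity
\[
\dd w=\tfrac12\Delta w\,\dd t+e\cdot\nabla w\,\dd B_t,\qquad
w=\Psi(e\cdot x+B_t),\quad |e|=1 .
\]

Iterating such variations is a form of convex integration. In particular, the
idea that oscillations become cheap near the target set comes from M\"uller
and \v Sver\'ak [16] and M\"uller and Sychev [17]. The closest earlier results
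concern deterministic forward-backward diffusions: see H\"ollig [8], K. Zhang
[22] and Kim and Yan [10]. For stochastic fluid equations the method was used
by Hofmanov\'a, Zhu and Zhu [7], among others. There the flexibility comes
from the drift, and here it comes from the It\^o correction.

Convex integration normally corrects one approximate solution again and
again. For (1.6) we have no stability estimate which would keep the
corrections small. So we freeze the drift and the lower order arguments, and
treat them as an input. We then perform the construction for a whole class of
inputs at once. It is nonanticipating, and the resulting gradients have a
common modulus of continuity in mean square. This supplies the missing
compactness, and the loop is closed by Tonelli's delay method.

We do not obtain probabilistically strong solutions. Nor do we treat several
Brownian motions, or noise that depends on the gradients in a nontriangular
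way.

Section 2 contains the assumptions. Section 3 studies the relaxed
coefficients and the relaxed equations. Section 4 constructs the spike
variations. The main theorems and two examples are in Section 5, and Section
6 gives the application to FBDSDEs.

\section{Statement of the problem}

Let $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfy the usual conditions and
carry a real Brownian motion $B$. Put $\T=\R^d/\mathbf Z^d$ and
$Q=[0,T]\times\T$. Let $M^2$ be the space of progressively measurable random
fields $X$ on $Q$, with values in a Euclidean space, such that
\[
\|X\|^2\doteq\E\int_Q|X|^2\,\dd t\,\dd x<\infty .
\]
We write $|\cdot|_2$ for the norm of $L^2(\T)$ and $\|\cdot\|_{-1}$ for that of
$L^2(\Omega\times[0,T];H^{-1})$. We also use the probability measure
$\mu=T^{-1}P\otimes\dd t\otimes\dd x$ and the distance
\[
\rho(X,X')\doteq\int1\wedge|X-X'|\,\dd\mu .
\]

Fix $u_0\in L^2(\T;\R^k)$ and a control $v\in M^2$ with values in an arbitrary
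subset of $\R^l$. Write $p=(p^1,\dots,p^k)$, $p^i\in\R^d$, for the gradient
variable. We assume the following.

\begin{enumerate}
\item[(H1)] The real functions $f^i(t,x,v,u,p)$ and
$g^i(t,x,v,u,p^1,\dots,p^i)$ are continuous on
$Q\times\R^l\times\R^k\times\R^{kd}$.

\item[(H2)] There are constants $c>0$ and $0\le\alpha<1$ such that
\[
|f|\le c(1+|u|+|p|),\qquad
|g^i|\le c\Big(1+|u|+\sum_{j<i}|p^j|\Big)+\alpha|p^i| .
\]

\item[(H3)] For all values of the arguments and every unit vector $e\in\R^d$,
the function $s\mapsto g^i(t,x,v,u,p^1,\dots,p^{i-1},p^i+se)-s$ is not constant
on any nonempty open interval.
\end{enumerate}

If $g^i$ is real analytic in $p^i$, then (H3) follows from (H2). Indeed, the
function in (H3) would otherwise be constant on the whole line.

\begin{definition}
A martingale solution of (1.6) consists of a filtered probability space with a
Brownian motion $\tilde B$ and progressively measurable fields $\tilde v$ and
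$u$, with the following properties. The pair $(\tilde B,\tilde v)$ has the law
of $(B,v)$,
\[
u\in L^2\big(\tilde\Omega;C([0,T];L^2)\big)\cap
L^2\big(\tilde\Omega\times[0,T];H^1\big),\qquad u(0)=u_0,
\]
and (1.6) holds in $H^{-1}$ with $(\tilde B,\tilde v)$ in place of $(B,v)$.
\end{definition}

We need two known results on the scalar equation
\begin{equation}
\dd u=\big(\tfrac12\Delta u+F\big)\dd t+G\,\dd B_t,\qquad u(0)=u_0 . \tag{2.1}
\end{equation}
The first is a case of the theorem of [13, 19]; see [14, Theorems 4.2.4 and
4.2.5].

\begin{proposition}
Let $F$ be progressively measurable with $\|F\|_{-1}<\infty$. Let
$\gamma(\omega,t,x,p)$ be progressively measurable and $1$-Lipschitz in $p$,
with $|\gamma|\le\varphi+\alpha|p|$ for some $\varphi\in M^2$. Then (2.1) with
$G=\gamma(\nabla u)$ has a unique solution on the given probability space, in
the class of Definition 1. Moreover
\begin{equation}
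\dd|u|_2^2=\big(-|\nabla u|_2^2+|G|_2^2+2\langle u,F\rangle\big)\dd t
+2\langle u,G\rangle\dd B_t . \tag{2.2}
\end{equation}
\end{proposition}

For $G\in M^2$ put $\mathcal SG=\nabla u$, where $u$ solves (2.1) with $F=0$ and
$u_0=0$. By (2.2), $\|\mathcal SG\|\le\|G\|$. The second result is stochastic
maximal regularity. It is due to Krylov [11, 12]; the version in [18] covers
the torus.

\begin{proposition}
The operator $\mathcal S$ is bounded for the norm of $L^4(\mu)$.
\end{proposition}

\section{Relaxed coefficients and relaxed equations}

In this section and the next, $u$ is scalar, and $g(\theta,p)$ is a continuous
real function of a parameter $\theta\in\R^M$ and of $p\in\R^d$. It satisfies
(H3) in $p$, and
\begin{equation}
|g(\theta,p)|\le c(\theta)+\alpha|p|,\qquad c(\theta)\le C(1+|\theta|).
\tag{3.1}
\end{equation}
We often omit $\theta$. Introduce the Lipschitz envelopes (McShane [15])
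\[
g^+(p)=\sup_q\big[g(q)-|p-q|\big],\qquad g^-(p)=\inf_q\big[g(q)+|p-q|\big].
\]
They are $1$-Lipschitz in $p$, they obey (3.1) with the same $c(\theta)$, and
$g^-\le g\le g^+$. They are continuous in $(\theta,p)$, because by (3.1) the
variable $q$ can locally be restricted to a bounded set.

Let $\pi$ be the standard Gaussian measure on $\R$. For $a\in\R$ and
$0<\lambda<1$ set
\begin{gather*}
\beta(a,p)=\max\big\{g^-(p),\min\{a,g^+(p)\}\big\},\qquad
\gamma_*(p)=\int\beta(a,p)\,\pi(\dd a),\\
\gamma_\lambda(a,p)=(1-\lambda)\beta(a,p)+\lambda\gamma_*(p).
\end{gather*}
These functions are continuous in all variables, are $1$-Lipschitz in $p$, and
lie between $g^-$ and $g^+$. In the space of \emph{states} $\xi=(\theta,p,G)$
put $\phi(\xi)=G-g(\theta,p)$ and
\begin{gather*}
\Gamma=\{\phi=0\},\qquad \Gamma_0=\{g^-=G=g^+\},\qquad O=\{g^-<G<g^+\},\\
K_\lambda=\big\{(1-\lambda)g^-+\lambda\gamma_*\le G\le
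(1-\lambda)g^++\lambda\gamma_*\big\}.
\end{gather*}
The set $O$ is open. The sets $K_\lambda$ are closed and increase as $\lambda$
decreases. Every compact subset of $O$ lies in some $K_\lambda$. Since
$g^-<\gamma_*<g^+$ wherever $g^-<g^+$, we have
$K_\lambda\subset O\cup\Gamma_0$.

\begin{lemma}
If $p\ne q$, then $|\gamma_*(p)-\gamma_*(q)|<|p-q|$.
\end{lemma}

\pf Otherwise $|\beta(a,p)-\beta(a,q)|=|p-q|$ for $\pi$-almost every $a$, and
hence for every $a$. So each $\beta(a,\cdot)$ is affine with unit slope on the
segment $[p,q]$. If $g^-<a<g^+$ at some point of the segment, then
$\beta(a,\cdot)$ is constant near that point, which is impossible. Therefore
$g^-=g=g^+=\beta(a,\cdot)$ on the segment. This contradicts (H3).\fin

Call $\nu=(0,e,1)$, with $|e|=1$, a \emph{wave direction}. By (H3),
\begin{equation}
s\mapsto\phi(\xi+s\nu)\ \text{ does not vanish identically on any open interval.}
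\tag{3.2}
\end{equation}
A \emph{splitting} of $\xi$ is a pair of points $\xi+s_\pm\nu$ with
$s_-<0<s_+$. Its \emph{size} is $\min\{s_+,|s_-|\}$. We say that $\xi$
\emph{splits into} a set if that set contains both points of some splitting. A
splitting is a \emph{chord} if $\phi(\xi)\phi(\xi+s_\pm\nu)<0$ for both signs.
For $r>0$ define the open set
\[
O_r=\{\xi:\ |\phi(\xi)|<r,\ \ \xi\text{ has a chord of size less than }r\}.
\]

\begin{lemma}
Let $r,r'>0$.
\begin{enumerate}
\item[(a)] A state has a chord if and only if it lies in $O\setminus\Gamma$.
\item[(b)] Every $\xi\in O\setminus\Gamma$ splits into $O_{r'}$. If
$\xi\in O_r$, the size can be taken less than $r$.
\item[(c)] Every $\xi\in O\cap\Gamma$ splits into $O\setminus\Gamma$ with
arbitrarily small size.
\item[(d)] There is an open set $V_r\supset\Gamma_0$ on which $|\phi|<r$, such
that $V_r\cap(O\setminus\Gamma)\subset O_r$.
\end{enumerate}
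\end{lemma}

\pf The substitution $(g,G,e,s)\to(-g,-G,-e,-s)$ exchanges the two sides of
$\Gamma$. So among states off $\Gamma$ we need only consider those with
$\phi>0$.

(a) A chord gives $G+s_+<g(p+s_+e)$, so $g^-\le g<G<g^+$ at $p$. Conversely,
let $g(p)<G<g^+(p)$. Then $g(q)-|q-p|>G$ for some $q\ne p$. Write $q=p+s_+e$
with $s_+=|q-p|$. Then $\phi(\xi+s_+\nu)<0$. Since $\alpha<1$, we also have
$\phi(\xi+s\nu)\to-\infty$ as $s\to-\infty$.

(b) Take a chord of $\xi$, of size less than $r$ if $\xi\in O_r$. Let
\[
s^*=\inf\{s>0:\phi(\xi+s\nu)<0\}\in(0,s_+).
\]
By (3.2) there are $s\in(0,s^*)$, arbitrarily close to $s^*$, with
$0<\phi(\xi+s\nu)<r'$. There are also $s'>s^*$, arbitrarily close to $s^*$,
with $\phi(\xi+s'\nu)<0$. The points $\xi+s_-\nu$ and $\xi+s'\nu$ form a chord
of $\xi+s\nu$, of size at most $s'-s$. So we can arrange that
$\xi+s\nu\in O_{r'}$. The same argument applies on $(s_-,0)$.

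(c) This follows from (3.2), since $O$ is open.

(d) Let $\xi_n\in O$, $\phi(\xi_n)>0$ and $\xi_n\to\xi\in\Gamma_0$. It suffices
to show that some $\xi_n$ lies in $O_r$. Choose chords of $\xi_n$ with
directions $\nu_n$. Along a subsequence, $\nu_n\to\nu$. Since $G=g^-(p)$ at
$\xi$, we have $\phi(\xi+s\nu)\le0$ for all $s<0$. By (3.2) the inequality is
strict for some $s\in(-r,0)$. For large $n$ we then have
$\phi(\xi_n+s\nu_n)<0$, so $s$ can replace $s_-$ in the chord of $\xi_n$. As
$\phi(\xi_n)\to0$, we get $\xi_n\in O_r$.\fin

We put $U_r=O_r\cup V_r$. This set is open, and $|\phi|<r$ on it.

Next we describe the compactness that we are going to propagate. Fields are
extended by zero for $t\notin[0,T]$, and $\tau_\delta X(t)=X(t-\delta)$.

\begin{definition}
A family of fields $X\in M^2$ is square-uniform if the functions $|X|^2$ are
uniformly $\mu$-integrable. It is regular if, in addition,
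\[
\sup_X\|X(\cdot-s,\cdot-y)-X\|\to0\qquad\text{as }(s,y)\to0 .
\]
\end{definition}

On a square-uniform family, $\rho$ and $\|\cdot\|$ are uniformly equivalent.
Finite families are regular. Regularity is preserved by finite unions, by
forming tuples, by arbitrary time delays, and by composition with a continuous
function of linear growth. A family that lies within $\varepsilon$ of a regular
family for every $\varepsilon>0$ is regular.

For $h=2^{-j}$, divide $Q$ into \emph{cells}. Each is the product of a time
interval of length $hT$ and a cube of side $h$. On a cell, let $\Pi_hX$ be the
average of $X$ over the cell that immediately precedes it in time; on the first
time interval let $\Pi_hX=0$. This value is known at the initial time of the
cell. By Jensen's inequality, $\|X-\Pi_hX\|\to0$ uniformly on a regular family.
Since $\Pi_h$ has finite rank on $L^2(Q)$, the laws of a regular family are
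tight in $L^2(Q)$.

Let $\mathsf P_J$ be the projection onto the Fourier modes $|j|\le J$.

\begin{lemma}
Let $(F,G)$ range over a family in $M^2$ for which the random variables
$\int_Q(F^2+G^2)$ are uniformly integrable. Then the solutions $u$ of (2.1)
form a regular family, and so do the fields $\nabla\mathsf P_Ju$ for each $J$.
If $G=0$ throughout, the fields $\nabla u$ form a regular family.
\end{lemma}

\pf Replace $(F,G)$ by zero after the time at which
$\int_0^t(|F|_2^2+|G|_2^2)\dd s$ reaches a level $R$. By (2.2), this changes $u$
and $\nabla u$ by a uniformly small amount in $M^2$ when $R$ is large. So we
may assume that $\int_Q(F^2+G^2)\le R$. Each Fourier coefficient satisfies
\[
\dd\hat u_j=(-2\pi^2|j|^2\hat u_j+\hat F_j)\dd t+\hat G_j\dd B_t .
\]
Hence $\sup_t\E|\hat u_j(t)|^4\le C_j$ and
$\int_0^{T-s}\E|\hat u_j(t+s)-\hat u_j(t)|^2\dd t\le C_js$. So $\mathsf P_Ju$
and $\nabla\mathsf P_Ju$ are regular. By (2.2), $\|u-\mathsf P_Ju\|\le C/J$. If
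$G=0$, then also
$\|\nabla(u-\mathsf P_Ju)\|\le|u_0-\mathsf P_Ju_0|_2+C\|F\|/J$.\fin

An \emph{input} is a pair $I=(\theta,F)\in M^2$. Until the end of Section 4 we
fix a class $\mathcal I$ of inputs such that
\begin{equation}
\text{the fields $\theta$ are regular, and the variables $\textstyle\int_QF^2$
are uniformly integrable.} \tag{3.3}
\end{equation}
For any input, any $\lambda\in(0,1)$ and any $a\in M^2$, Proposition 2 gives a
unique solution of the \emph{relaxed equation}
\begin{equation}
\dd u=\big(\tfrac12\Delta u+F\big)\dd t+G\,\dd B_t,\qquad
G=\gamma_\lambda(\theta,a,\nabla u),\qquad u(0)=u_0 . \tag{3.4}
\end{equation}
Its state $\xi=(\theta,\nabla u,G)$ takes values in $K_\lambda$.

\begin{lemma}
The states of (3.4), for all $I\in\mathcal I$, all $\lambda$ and all $a$, form a
square-uniform family.
\end{lemma}

\pf Let $G_0$ be the truncation of $G$ at $\pm c(\theta)$. By (3.1),
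$G=G_0+b\cdot\nabla u$ for a progressively measurable $b$ with $|b|\le\alpha$.
Let $u^F$ solve (2.1) with $G=0$. Then
\[
\nabla u=\sum_{n\ge0}(\mathcal S\,b\,\cdot)^n\big(\nabla u^F+\mathcal SG_0\big),
\]
and the $n$-th term has norm at most $C\alpha^n$. A family is square-uniform
exactly when, for every $\varepsilon>0$, it lies within $\varepsilon$ of a subset
of $M^2$ which is bounded in $L^4(\mu)$. By Proposition 3, this property is
preserved by $\mathcal S$. It is also preserved by multiplication by $b$. It
holds for $G_0$ by (3.3), and for $\nabla u^F$ by Lemma 7. So it holds for
$\nabla u$, and by (3.1) for $G$.\fin

\begin{lemma}
Fix $\lambda\in(0,1)$.
\begin{enumerate}
\item[(a)] For all $R,\varepsilon>0$ there is $\delta>0$ with the following
property. Let $u$ solve (3.4) with $I\in\mathcal I$ and any $a$. Let $\bar u$
solve (2.1) with data $(\bar u_0,\bar F,\bar G)$. If $\|\nabla\bar u\|\le R$ and
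\[
|\bar u_0-u_0|_2+\|\bar F-F\|_{-1}
+\|\bar G-\gamma_\lambda(\theta,a,\nabla\bar u)\|\le\delta ,
\]
then $\rho(\nabla u,\nabla\bar u)\le\varepsilon$.
\item[(b)] If $I$ ranges over $\mathcal I$ and $a$ over a regular family, then
the states of (3.4) form a regular family.
\end{enumerate}
\end{lemma}

\pf (a) Let $\delta\le1$, and write $p=\nabla u$, $q=\nabla\bar u$. Both are
bounded in $M^2$. Formula (2.2) for $u-\bar u$ and Gronwall's lemma give
\[
\int\Big(|p-q|^2-|\gamma_\lambda(\theta,a,p)-\gamma_\lambda(\theta,a,q)|^2\Big)
\dd\mu\le C\delta .
\]
Since $\beta$ is $1$-Lipschitz, the integrand is at least
\[
\lambda|p-q|\big(|p-q|-|\gamma_*(\theta,p)-\gamma_*(\theta,q)|\big).
\]
By Lemma 4, this has a positive minimum on each compact set
$\{|\theta|+|p|+|q|\le L,\ |p-q|\ge\varepsilon/2\}$. Also
$\mu(|\theta|+|p|+|q|>L)\le C/L^2$. Choose first $L$ and then $\delta$.

(b) Apply (a) to $\bar u=u(\cdot,\cdot+y)$. As $y\to0$, we have
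$|\bar u_0-u_0|_2\to0$ and $\|\bar F-F\|_{-1}\le C|y|\,\|F\|$. The third error is
\[
\gamma_\lambda\big(\theta(\cdot,\cdot+y),a(\cdot,\cdot+y),\nabla\bar u\big)
-\gamma_\lambda(\theta,a,\nabla\bar u).
\]
It tends to zero in measure, uniformly, because $\theta$ and $a$ are regular. By
Lemma 8 it does so in $M^2$. Using Lemma 8 once more, we find that
$\|\nabla u(\cdot,\cdot+y)-\nabla u\|\to0$ uniformly. Averaging over small $y$ in
Parseval's identity shows that $\|\nabla u-\nabla\mathsf P_Ju\|\to0$ uniformly
as $J\to\infty$. By Lemmas 7 and 8, $\nabla u$ is regular, and hence so is
$G$.\fin

\section{Spike variations along Brownian plane waves}

We shall use the following elementary fact. If $\psi$ is bounded and
$1$-periodic and $|e|=1$, then the average of $\psi(N(e\cdot x+b))$ over a fixed
cube tends to $\int_0^1\psi$ as $N\to\infty$, uniformly in $b\in\R$. Cubes are
regarded as subsets of $[0,1)^d$.

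\begin{lemma}
Let $\chi$ be the indicator of a cell, let $|e|=1$, and let $\psi$ be bounded
and $1$-periodic with mean zero. Put $\psi_N=\chi\,\psi(N(e\cdot x+B_t))$. Then
$\|\mathcal S\psi_N-\psi_Ne\|\to0$ as $N\to\infty$.
\end{lemma}

\pf By the fact above and $\|\mathcal S\|\le1$, we may approximate $\psi$ and
$\chi$ in $L^2$. So let $\psi$ be smooth, and let $\chi$ be smooth with support
inside the cell. Let $\Psi$ be a periodic primitive of $\psi$, and put
$w=N^{-1}\Psi(N(e\cdot x+B_t))$. It\^o's formula gives
\begin{gather*}
\dd(\chi w)=\big[\tfrac12\Delta(\chi w)+R_N\big]\dd t+\psi_N\,\dd B_t,\\
R_N=\big(\partial_t\chi+\tfrac12\Delta\chi\big)w-\operatorname{div}(w\nabla\chi).
\end{gather*}
As $|w|\le C/N$, we have $\|R_N\|_{-1}\le C/N$. By (2.2),
$\|\mathcal S\psi_N-\nabla(\chi w)\|\le C/N$. Finally,
$\nabla(\chi w)=\psi_Ne+w\nabla\chi$.\fin

A \emph{scheme} consists of a number $\lambda\in(0,1)$ and a map
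$I\mapsto a[I]\in M^2$, defined for all inputs, with two properties. First, it
is causal: for every $t$, the restriction of $a[I]$ to $[0,t]$ depends only on
the restriction of $I$ to $[0,t]$. Second, the family
$\{a[I]:I\in\mathcal I\}$ is regular.

The state $\xi=\xi[I]$ of a scheme is the state of (3.4) with $a=a[I]$. It is
causal by uniqueness, and it is regular on $\mathcal I$ by Lemma 9(b). The next
lemma carries out a family of splittings for all inputs at the same time.

\begin{lemma}
Consider a scheme with parameter $\lambda$ and state $\xi$. Let
$A_2\subset A_1\subset K_\lambda$ be compact, let $U$ be open, and let $r>0$.
Suppose that every point of $A_1\setminus U$ splits into $U\cap O$, and that the
size can be taken less than $r$ at the points of $A_2\setminus U$. Then for every
$\varepsilon>0$ and every dyadic $h_0$ there are a scheme, with parameter
$\lambda'$ and state $\xi'$, and a compact set $A'\subset U\cap K_{\lambda'}$,
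such that for all $I\in\mathcal I$,
\begin{align}
\mu(\xi'\notin A')&\le\mu(\xi\notin A_1)+\varepsilon, \tag{4.1}\\
\rho(\xi',\xi)&\le3r+\mu(\xi\notin A_2)+\varepsilon, \tag{4.2}\\
\|\Pi_{h_0}(\xi'-\xi)\|&\le\varepsilon . \tag{4.3}
\end{align}
\end{lemma}

\pf \emph{Step 1. A finite list of waves.} To a point of $A_1\setminus U$,
attach the direction $\nu$ of its splitting and a $1$-periodic step function
$\psi$ with values $s_\pm$ and mean zero. Note that
\begin{equation}
\int_0^1|\psi|=\frac{2s_+|s_-|}{s_++|s_-|}\le2\min\{s_+,|s_-|\}. \tag{4.4}
\end{equation}
To a point of $A_1\cap U$, attach $\psi=0$ and any $\nu$. Around each point take
an open ball $\mathcal B$ so small that the closure of the concentric ball
$3\mathcal B$, translated by $s\nu$, lies in $U$ for each value $s$ of $\psi$. If
$\psi\ne0$, we require these translates to lie in $O$ as well.

Choose finitely many of these balls, centred in $A_2$, which cover $A_2$. Call
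them the first group, and number them first. Add finitely many more to cover
$A_1$. We obtain a list $(\mathcal B_j,\psi_j,\nu_j)$ with $\nu_j=(0,e_j,1)$. Let
$\sigma$ be the least radius. Let $A\subset U$ be the compact union of all the
translated closed balls.

Fix $\lambda'\le\lambda$ such that $K_{\lambda'}$ contains the translated closed
balls of all $j$ with $\psi_j\ne0$. Let $A'$ be the intersection of
$K_{\lambda'}$ with a compact neighbourhood of $A$ in $U$. None of these choices
depends on the parameters $h$ and $N$ introduced below.

\emph{Step 2. The variation.} Given an input, select on each cell the least
index $j$ for which $\Pi_h\xi\in2\mathcal B_j$. On that cell put
\[
D=(0,D^p,D^G)\doteq\psi_j\big(N(e_j\cdot x+B_t)\big)\nu_j .
\]
If there is no such index, put $D=0$ on the cell. The selection is known at the
initial time of the cell. The field $D$ is causal, and it is bounded
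independently of $I$, $h$ and $N$. It is a finite sum of fixed fields, each
multiplied by the indicator of an event. So for fixed $h$ and $N$ the fields $D$
form a regular family.

Let $\tilde\xi=(\theta,\tilde p,\tilde G)=\xi+D$. Define the new scheme by
$\lambda'$ and
\[
a'=\frac{\tilde G-\lambda'\gamma_*(\theta,\tilde p)}{1-\lambda'} .
\]
This map is causal and regular on $\mathcal I$. By the definition of
$K_{\lambda'}$,
\begin{equation}
\tilde G=\gamma_{\lambda'}(\theta,a',\tilde p)\qquad
\text{wherever }\tilde\xi\in K_{\lambda'} . \tag{4.5}
\end{equation}

Let $\Lambda=\{|\xi-\Pi_h\xi|\ge\sigma\}$. Since $\xi$ is regular,
$\mu(\Lambda)\to0$ uniformly on $\mathcal I$ as $h\to0$. Outside $\Lambda$ the
following statements hold.
\begin{enumerate}
\item[(i)] If $j$ is selected, then $\xi\in3\mathcal B_j$. Hence
$\tilde\xi\in K_{\lambda'}$ where $D\ne0$. Where $D=0$, we have
$\tilde\xi=\xi\in K_\lambda\subset K_{\lambda'}$.
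\item[(ii)] If $\xi\in A_1$, then an index is selected, and $\tilde\xi\in A$.
\item[(iii)] If $\xi\in A_2$, then the selected index belongs to the first
group.
\end{enumerate}

\emph{Step 3. The new state follows the variation.} Let $\bar u$ solve (2.1)
with data $(u_0,F,\tilde G)$. Then $\nabla\bar u=\nabla u+\mathcal SD^G$. For a
field supported in a cell, $\mathcal S$ commutes with multiplication by the
indicator of an event known at the initial time of the cell. There are finitely
many cells and indices. So Lemma 10 shows that, for fixed $h$,
\[
\sup_I\|\nabla\bar u-\tilde p\|=\sup_I\|\mathcal SD^G-D^p\|\to0
\qquad\text{as }N\to\infty .
\]
By (i), (4.5) and (3.1),
\[
\|\tilde G-\gamma_{\lambda'}(\theta,a',\nabla\bar u)\|\le
\|\nabla\bar u-\tilde p\|+C\|(1+|\xi|)1_\Lambda\| .
\]
The right side is uniformly small on $\mathcal I$ if we take first $h$ small and
then $N$ large. Also $\|\nabla\bar u\|\le\|\nabla u\|+\|D^G\|\le R$, where $R$ is
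independent of $h$ and $N$.

Let $u'$ be the solution for the new scheme. The number $\delta$ in Lemma 9(a)
does not depend on $a'$. So that lemma makes $\rho(\nabla u',\tilde p)$ uniformly
small. Outside $\Lambda$, (4.5) gives $|G'-\tilde G|\le|\nabla u'-\tilde p|$.
With Lemma 8 and the bound on $D$, we conclude that
\begin{equation}
\lim_{h\to0}\ \limsup_{N\to\infty}\ \sup_{I\in\mathcal I}\|\xi'-\xi-D\|=0 .
\tag{4.6}
\end{equation}

Now (4.1) follows from (ii) and (4.6), since $\xi'\in K_{\lambda'}$. By (4.4) and
$|\nu_j|=\sqrt2$, the average of $|D|$ is at most $3r$ on every cell whose index
is in the first group, once $N$ is large. By (iii), the remaining cells have
total $\mu$-measure at most $\mu(\xi\notin A_2)+\mu(\Lambda)$. This gives (4.2).
Finally, each $\psi_j$ has mean zero, so $\Pi_{h_0}D\to0$ uniformly as
$N\to\infty$. This gives (4.3).\fin

Iteration yields the compactness on which the main theorem rests.

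\begin{proposition}
Let $\xi_0$ be the state of a scheme, and let $h_0$ be dyadic. There are schemes
with states $\xi_1,\xi_2,\dots$ such that
\begin{enumerate}
\item[(a)] the family $\{\xi_n[I]:n\ge0,\ I\in\mathcal I\}$ is regular;
\item[(b)] $\sup_{I\in\mathcal I}\|\phi(\xi_n[I])\|\to0$ as $n\to\infty$;
\item[(c)] $\|\Pi_{h_0}(\xi_n[I]-\xi_0[I])\|\le h_0$ for all $n$ and all
$I\in\mathcal I$.
\end{enumerate}
\end{proposition}

\pf Let $r_n=2^{-n}$. We construct the schemes, together with compact sets
$E_n\subset U_{r_n}$, so that on $\mathcal I$,
\begin{equation}
\mu(\xi_n\notin E_n)\le r_n,\quad \rho(\xi_{n+1},\xi_n)\le5r_n,\quad
\|\Pi_{h_0}(\xi_{n+1}-\xi_n)\|\le h_0r_{n+1}. \tag{4.7}
\end{equation}
Start with $E_0=\emptyset$. Suppose that $\xi_n$, with parameter $\lambda$, and
$E_n$ are given. Choose $\delta\in(0,1)$ such that the closed
$\delta$-neighbourhood $\hat E$ of $E_n$ lies in $U_{r_n}$. Let $\varepsilon>0$.
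We use Lemma 11 twice.

First take $U=(O\setminus\Gamma)\cup V_{r_{n+1}}$ and $r=\varepsilon$. Let
$A_1=A_2$ be the intersection of $K_\lambda$ with a closed ball so large that
$\mu(\xi_n\notin A_1)\le\varepsilon$ on $\mathcal I$. Since
$K_\lambda\subset O\cup\Gamma_0$, we have $A_1\setminus U\subset O\cap\Gamma$. So
Lemma 5(c) provides the splittings. We get a state $\xi'$ and a compact set
$A'\subset U$ with
\[
\mu(\xi'\notin A')\le2\varepsilon,\qquad\rho(\xi',\xi_n)\le5\varepsilon,\qquad
\mu(\xi'\notin\hat E)\le r_n+5\varepsilon/\delta .
\]

Next apply Lemma 11 to $\xi'$, with $U=U_{r_{n+1}}$, $r=r_n$, $A_1=A'$ and
$A_2=A'\cap\hat E$. The points of $A_1\setminus U$ lie in $O\setminus\Gamma$.
Those of $A_2\setminus U$ also lie in $U_{r_n}$, and hence in $O_{r_n}$ by Lemma
5(d). So Lemma 5(a) and (b) provide the splittings. We get $\xi_{n+1}$ and
$E_{n+1}$ with
\[
\mu(\xi_{n+1}\notin E_{n+1})\le3\varepsilon,\qquad
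\rho(\xi_{n+1},\xi')\le4r_n+5\varepsilon/\delta+3\varepsilon .
\]
For small $\varepsilon$, these bounds and (4.3) give (4.7).

By (4.7), the sequence $\xi_n$ is Cauchy for $\rho$, uniformly on $\mathcal I$. By
Lemma 8 it is uniformly Cauchy in $M^2$. Each $\xi_n$ is regular on $\mathcal I$,
so (a) follows. Since $|\phi|<r_n$ on $E_n$, Lemma 8 also gives (b). Summing the
last bound in (4.7) gives (c).\fin

\section{The existence theorem}

We return to the system (1.6). Let $\mathcal Y$ be the set of all
$(u,F,G,\delta)$ such that $0<\delta\le T$, the fields $F,G\in M^2$ are
$\R^k$-valued, $u$ solves (2.1) componentwise, and
\begin{equation}
\begin{aligned}
|F|&\le c\big(1+|\tau_\delta u|+|\tau_\delta\nabla u|\big),\\
|G^i|&\le c\Big(1+|\tau_\delta u|+\sum_{j<i}|\nabla u^j|\Big)+\alpha|\nabla u^i| .
\end{aligned} \tag{5.1}
\end{equation}
This set is defined before any scheme is chosen.

\begin{lemma}
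The random variables $\int_Q(|F|^2+|G|^2)$ are uniformly integrable over
$\mathcal Y$.
\end{lemma}

\pf Multiply the $i$-th equation by the $i$-th power of a small constant. We may
then assume that
\[
|G|^2\le C(1+|\tau_\delta u|^2)+\alpha_1|\nabla u|^2,\qquad\alpha_1<1 .
\]
Choose $m>1$ and $\eta>0$ with $(2m-1)\alpha_1+2\eta\le1$. For a constant
$L\ge1$ put
\[
\ell=\eta|\nabla u|_2^2+L|u|_2^2,\qquad
\mathcal N_t=1+|u(t)|_2^2+\int_0^t\ell\,\dd s+\int_{t-\delta}^t\ell\,\dd s .
\]
We have $\langle u,G\rangle^2\le\mathcal N|G|_2^2$. So by (2.2) and It\^o's
formula, the drift of $\mathcal N^m$ is at most
\[
m\mathcal N^{m-1}\Big[-|\nabla u|_2^2+(2m-1)|G|_2^2+2\langle u,F\rangle
+2\ell-\tau_\delta\ell\Big].
\]
By (5.1),
\[
2\langle u,F\rangle\le C\big(1+|u|_2^2+|\tau_\delta u|_2^2\big)
+\eta|\tau_\delta\nabla u|_2^2 .
\]
For large $L$, the bracket is therefore at most $C\mathcal N$. Localization and
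Gronwall's lemma give $\E\mathcal N_T^m\le C$ on $\mathcal Y$. It remains to note
that $\int_Q(|F|^2+|G|^2)\le C\mathcal N_T$.\fin

We can now prove the main result.

\begin{theorem}
Suppose (H1)--(H3) hold. For every $T>0$, every $u_0\in L^2(\T;\R^k)$ and every
control $v\in M^2$, the system (1.6) has a martingale solution.
\end{theorem}

\pf \emph{Step 1. The schemes.} Regard $g^i$ as a function of $p=p^i$ and of
\[
\theta=(t,x,v,u,p^1,\dots,p^{i-1}).
\]
Extend it periodically in $x$, and constantly in $t$ outside $[0,T]$. Sections 3
and 4 apply to it, with $c(\theta)$ given by (H2).

We define classes $\mathcal I^i$ of inputs and regular families $\mathcal R^i$ by
induction on $i$. Let $\mathcal I^i$ consist of the inputs
\[
\big((t,x,v,\tau_\delta u,Z^1,\dots,Z^{i-1}),\ F^i\big),\qquad
(u,F,G,\delta)\in\mathcal Y,\quad Z^j\in\mathcal R^j .
\]
By Lemmas 13 and 7, this class satisfies (3.3). Apply Proposition 12 to $g^i$,
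$u_0^i$ and $\mathcal I^i$, starting from the scheme with $\lambda=1/2$ and a
constant $a$. Let $\mathcal R^i$ be the family of all gradients that the
resulting schemes produce from inputs in $\mathcal I^i$. It is regular by
Proposition 12(a).

\emph{Step 2. Closing the loop.} Fix $n\ge1$ and let $\delta=T/n$. We construct
$(u_n,F_n,G_n)$ so that $(u_n^i,G_n^i)$ is the solution given by the $n$-th
scheme for $g^i$, with the input
\begin{equation}
\begin{aligned}
\theta_n^i&=(t,x,v,\tau_\delta u_n,\nabla u_n^1,\dots,\nabla u_n^{i-1}),\\
F_n^i&=f^i(t,x,v,\tau_\delta u_n,\tau_\delta\nabla u_n).
\end{aligned} \tag{5.2}
\end{equation}
Suppose that $u_n$ is known up to time $j\delta$. Then the input of the first
component is known up to time $(j+1)\delta$. The schemes are causal and are
defined for all inputs in $M^2$. So $u_n^1$ is determined up to that time, and
then, in turn, so are $u_n^2,\dots,u_n^k$. After $n$ steps we reach $T$.

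The relaxed coefficients obey the bound (3.1), so
$(u_n,F_n,G_n,\delta)\in\mathcal Y$. By induction on $i$, the input (5.2) lies in
$\mathcal I^i$ and $\nabla u_n^i\in\mathcal R^i$. Hence the sequence
$(u_n,\nabla u_n)$ is regular. In particular
\[
\|\tau_{T/n}u_n-u_n\|+\|\tau_{T/n}\nabla u_n-\nabla u_n\|\to0 .
\]
With Proposition 12(b) and (H1)--(H2), this yields
\begin{equation}
\|F_n-f(t,x,v,u_n,\nabla u_n)\|+\|G_n-g(t,x,v,u_n,\nabla u_n)\|\to0 . \tag{5.3}
\end{equation}

\emph{Step 3. The limit.} By regularity, the laws of $(B,v,u_n,F_n,G_n)$ are
tight in
\[
C[0,T]\times L^2(Q)\times L^2(0,T;H^1)\times L^2(Q)\times L^2(Q),
\]
where every factor has its norm topology. By Skorokhod's theorem, a subsequence
has copies that converge almost surely, to some $(\tilde B,\tilde v,u,F,G)$. The
limits are square integrable by Fatou's lemma. By (5.3),
\[
F=f(t,x,\tilde v,u,\nabla u),\qquad G=g(t,x,\tilde v,u,\nabla u).
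\]

For each $n$ and $t$, the increments of $B$ after $t$ are independent of the
restrictions of all five processes to $[0,t]$. This property passes to the
limit. So $\tilde B$ is a Brownian motion for the usual augmentation of the
filtration generated by the limits.

Test (2.1) against a Fourier mode. The Brownian motions converge uniformly and
the integrands converge in $L^2(0,T)$, almost surely. Hence the stochastic
integrals converge in probability in $L^2(0,T)$; see [4, Lemma 2.1]. Thus every
Fourier coefficient of $u$ agrees, for almost all times, with that of the
solution of (2.1) with data $(u_0,F,G)$ and noise $\tilde B$. By Proposition 2,
that solution is a version of $u$ with the properties required in Definition
1.\fin

The starting scheme in this proof was arbitrary. This freedom gives a necessary
condition for uniqueness.

\begin{theorem}
Suppose (H1)--(H3) hold, and suppose that for the given $u_0$ and $v$ the law of
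$(\tilde B,\tilde v,u)$ is the same for all martingale solutions. Put
$\theta^i=(t,x,\tilde v,u,\nabla u^1,\dots,\nabla u^{i-1})$. Then for each $i$,
\begin{equation}
|g^i(\theta^i,q)-g^i(\theta^i,\nabla u^i)|\le|q-\nabla u^i|,\qquad
\forall q\in\R^d,\ \text{a.e., a.s.} \tag{5.4}
\end{equation}
\end{theorem}

\pf Fix $i$ and a rational number $a$. Fix the schemes of the components $j<i$,
so that $\mathcal I^i$ is fixed. For $g=g^i$, let $\xi_0$ be the state of the
scheme with $\lambda=1/2$ and the constant level $a$. The bounded continuous
function
\[
\Phi(\theta,p,G)=1\wedge|G-\gamma_{1/2}(\theta,a,p)|
\]
vanishes at $\xi_0$.

For a dyadic $h$, run the proof of Theorem 14 with $h_0=h$ for the $i$-th
component. By Proposition 12(c),
\[
\|\Pi_h\xi_n-\xi_0\|\le h+\|\Pi_h\xi_0-\xi_0\| .
\]
Since $\xi_0$ is regular, $\int\Phi(\Pi_h\xi_n)\dd\mu\le\varepsilon(h)$ for all $n$
and all inputs in $\mathcal I^i$, where $\varepsilon(h)\to0$ as $h\to0$. This
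bound passes to the state
$\xi=(\theta^i,\nabla u^i,g^i(\theta^i,\nabla u^i))$ of the limiting solution.

By hypothesis the law of $\xi$ depends on neither $h$ nor $a$. Letting $h\to0$,
we get $\Phi(\xi)=0$ almost everywhere, for every rational $a$. So
$\beta(\theta^i,a,\nabla u^i)$ does not depend on $a$. This means that $g^-=g^+$
at $(\theta^i,\nabla u^i)$, which is (5.4).\fin

\begin{example}
Let $f$ be continuous and of linear growth. Then (1.5) on the circle satisfies
(H1)--(H3) with $\alpha=0$. So it has a martingale solution for every
$\kappa\in\R$ and every $u_0\in L^2$. Now let $f(0,0)=0$, $u_0=0$ and
$|\kappa|>1$. The solution $u\equiv0$ violates (5.4). By Theorem 15 there is also
a nonzero martingale solution, even if $f$ is smooth.
\end{example}

\begin{example}
The growth condition $\alpha<1$ cannot be dropped. Consider
\[
\dd u=\tfrac12u_{xx}\dd t+\alpha u_x\dd B_t,\qquad\alpha>1 .
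\]
Here (H1) and (H3) hold. Any solution has
$\E|\hat u_j(t)|^2=|\hat u_j(0)|^2e^{4\pi^2(\alpha^2-1)j^2t}$. So there is no
solution in the sense of Definition 1 for the analytic initial value with
$\hat u_j(0)=e^{-|j|}$.
\end{example}

\section{Applications to forward-backward doubly stochastic systems}

Assume (H1)--(H3). Take the solution given by Theorem 14 and drop the tildes.
Enlarge the probability space by a $d$-dimensional Brownian motion $W$ and a
uniform point $X_0\in\T$, independent of each other and of $\mathcal F_T$. Put
\[
\bar B_t=B_T-B_{T-t},\qquad
\mathcal G_t=\sigma(X_0,W_s;\,s\le t)\vee\mathcal F_{T-t}.
\]
Write $\bar f(s,x,y,z)=f(T-s,x,v(T-s,x),y,z)$, and define $\bar g$ in the same
way.

\begin{theorem}
Under (H1)--(H3), the processes
\[
X_t=X_0+W_t,\qquad Y_t=u(T-t,X_t),\qquad Z_t=\nabla u(T-t,X_t)
\]
are $\mathcal G_t$-measurable, $Y$ and $Z$ are square integrable, and for every
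$t$, almost surely,
\begin{equation}
\begin{aligned}
Y_t=u_0(X_T)&+\int_t^T\bar f(s,X_s,Y_s,Z_s)\dd s\\
&+\int_t^T\bar g(s,X_s,Y_s,Z_s)\hat{\dd}\bar B_s-\int_t^TZ_s\dd W_s .
\end{aligned} \tag{6.1}
\end{equation}
\end{theorem}

\pf This is the representation of Bally and Matoussi [2] for the linear equation
(2.1). On the torus it can be checked directly. Apply the product rule of [20] to
$\hat u_j(T-t)\exp(2\pi\sqrt{-1}\,j\cdot X_t)$. The two terms containing
$2\pi^2|j|^2$ cancel, and there is no covariation between $W$ and $\bar B$.
Summing over $|j|\le J$ gives (6.1) for $\mathsf P_Ju$, with $\mathsf P_JF$ and
$\mathsf P_JG$ as coefficients.

For every $s$, the point $X_s$ is uniform and independent of $\mathcal F_T$. So
the mean square of an $\mathcal F_T$-measurable field evaluated at $X_s$ is the
expectation of its squared $L^2(\T)$ norm. We may therefore let $J\to\infty$ in
every term.\fin

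\textbf{Remark.}\quad The decreasing family $\mathcal F_{T-t}$ may be larger than
the one generated by the increments of $\bar B$ after $t$. In this sense
$(X,Y,Z)$ is a weak solution of (6.1). The system is multidimensional, and its
generator is an arbitrary continuous function of $(Y,Z)$ of linear growth. For
periodic data and unit diffusion, Theorems 14 and 18 thus provide a controlled
state and its doubly stochastic representation without the Lipschitz and
contraction assumptions of [20] and [23]. By Theorem 15, the control need not
determine the law of that state. An optimal control problem for such a system
should therefore be posed over pairs of controls and states.

\end{document}
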